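# Local Intrinsic Dimensionality Exposes Colluding Poisoning Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Local intrinsic dimensionality (LID) is widely used to screen data for adversarial samples. Its theory treats one perturbed point against a fixed reference distribution. A poisoning attacker, however, also controls that point's neighbors, and can use them to give it a normal LID. In this paper, we prove that such collusion can relocate the LID signal but cannot erase it. Given $n$ samples from a smooth $m$-dimensional manifold, let a white-box attacker delete $q$ of them and insert any number of points near the manifold. If all LID estimates in the poisoned data set remain within their benign error bars, then every point lies within $O\big((q/n)^{2/m}+(\ln n/n)^{2/(m+4)}\big)$ of the manifold. The bound depends on neither the ambient dimension nor the number of inserted points. It is tight for $m\ge4$, and no test of any kind can improve its first term. We also give a filter that keeps every benign point and removes inserted points at a corresponding rate.

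## 1 Introduction

Training data is often collected from sources that cannot be authenticated, so a learner may receive points crafted by an attacker. Defenses are called certified if they carry a guarantee against every attack in a threat model, and empirical otherwise. Defenses based on LID belong to the second group. They rely on the observation that adversarial samples tend to have unusual distributions of distances to their neighbors (Ma et al., 2018).

Weerasinghe et al. (2021a) asked why this happens, with data poisoning as a principal motivation. They bounded the LID of a perturbed point $b$ in terms of the perturbation size and the distribution of distances from $b$. In a poisoning attack, that distribution is partly chosen by the attacker, because LID is computed on the poisoned data. Section 4 shows that accomplices can make it exactly normal. No theorem about the LID of $b$ alone can therefore certify the defense.

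The remaining question is whether the attacker can make the LID of *every* point normal at once. Accomplices need hiding in turn, and they disturb the benign points around them. We show that the attacker cannot meet all these constraints unless the poison is extremely close to the data manifold.

Our contributions are as follows. First, we prove that a displacement $\varepsilon$ produces an anomaly of order $\varepsilon^2/r^2$ at radius $r$ at some nearby point, however the accomplices are placed (Theorem 1). We then turn the standard LID estimator into a certified test (Theorem 2) and construct a certified filter (Theorem 3). Finally, we give matching attacks (Theorem 4). These show that the test and the filter are optimal among all procedures once the attacker's budget exceeds about $n^{4/(m+4)}$ points.

## 2 Literature Review

### 2.1 Theory of Local Intrinsic Dimensionality

Houle (2017) defined LID as the growth rate of a distance distribution. Its maximum likelihood estimator (Levina and Bickel, 2004; Amsaleg et al., 2015) is a form of the Hill estimator. Amsaleg et al. (2021) showed that high LID makes neighbor ranks sensitive to small perturbations.

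That the growth of balls constrains the support of a measure is a theme of geometric measure theory (Preiss, 1987). David et al. (2001) and Preiss et al. (2009) deduce $C^{1,\beta}$ regularity near flat points, for some $\beta>0$, from Hölder control of this growth as the radius tends to zero. We borrow their device of expanding a radial test function about points of the support. Our setting needs a sharp estimate at one finite scale, with arbitrary density and ambient dimension. We obtain it by using the benign points to cancel the density between two scales.

### 2.2 Applications of LID to Adversarial Machine Learning

Ma et al. (2018) used LID to detect adversarial examples, and Athalye et al. (2018) evaded that detector experimentally. Weerasinghe et al. (2021b) used LID against regression poisoning. The closest theoretical work is that of Weerasinghe et al. (2021a), discussed above. More recently, Hasanebrahimi et al. (2026) justified geometric scores, including LID, through a gap in expected distance to a clean reference batch.

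For contaminated data, Gu et al. (2019) analyze nearest-neighbor scores under separation assumptions. Koh et al. (2022) defeat several sanitizers by placing poisoned points close together. We know of no earlier guarantee for LID against such collusion.

Our filter shrinks a tube around the manifold in rounds, as does the tangent-space decluttering of Aamari and Levrard (2018). Our lower bounds adapt the bump construction of manifold estimation (Genovese et al., 2012).

## 3 Theoretical Overview of LID

Throughout, $m\ge2$ is an integer, $\omega$ is the volume of the unit ball in $\mathbb R^m$, and $B(x,r)$ is a closed Euclidean ball. For a finite measure $\nu$ on $\mathbb R^D$, write $F_x(\rho)=\nu(B(x,\rho))$. A finite data set is identified with its counting measure.

**Definition 1 (LID and its estimate).** The intrinsic dimensionality of $x$ at radius $\rho$ is $\rho F_x'(\rho)/F_x(\rho)$, when this exists. For a point $x$ of a data set, let $r_1\le r_2\le\cdots$ be its distances to the other points, and put
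$$N(\rho)=\#\{i:r_i\le\rho\},\qquad G(\rho)=\sum_{r_i\le\rho}\ln\frac{\rho}{r_i}=\int_0^\rho N(s)\frac{ds}{s},\qquad \widehat{\mathrm{LID}}(x,\rho)=\frac{N(\rho)}{G(\rho)}.$$

At $\rho=r_k$ this is the usual estimate from $k$ neighbors. A distance distribution has dimensionality $m$ at all radii up to $r$ exactly when it is proportional to $\rho^m$ there. We measure the departure from this law as follows.

**Definition 2 (LID defect).** The absolute and relative defects of $x$ at radius $r$ are
$$V(x,r)=\sup_{0\le\rho\le r}\big|F_x(\rho)-(\rho/r)^mF_x(r)\big|,\qquad \operatorname{def}(x,r)=\frac{V(x,r)}{F_x(r)}.$$

For a benign sample of size $n$, set
$$\ell=(\ln n/n)^{1/m},\qquad \tau(\rho)=\rho^2+(\ell/\rho)^{m/2},\qquad r_*=(\ln n/n)^{1/(m+4)}.$$
The two terms of $\tau$ are the bias and the sampling error of the estimate. They are equal at $r_*$, so $\tau(\rho)\le2\rho^2$ for $\rho\ge r_*$.

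**Definition 3 (LID audit).** Let $\Lambda\ge1$, $\rho_0=(4\Lambda)^{2/m}\ell$ and $\rho_1=(4\Lambda)^{-1/2}$. A data set $S$ *passes the audit* if, for every $x\in S$ and $\rho\in[\rho_0,\rho_1]$, the estimate computed within $S$ is defined and satisfies
$$|\widehat{\mathrm{LID}}(x,\rho)-m|\le\Lambda\tau(\rho).$$

Note that $\Lambda\tau\le1/2$ on this range. The next lemma is a finite-sample form of Houle's representation theorem.

**Lemma 1.** *If $S$ passes the audit, then $\operatorname{def}(x,r)\le C_m\Lambda\tau(r)$ for all $x\in S$ and $r\in[\rho_0,\rho_1]$, where $C_m$ depends only on $m$.*

*Proof.* Write $L=N/G$, which equals $\rho G'/G$ almost everywhere. For $\rho_0\le\rho\le r$,
$$\frac{N(\rho)}{N(r)}=\Big(\frac\rho r\Big)^m\cdot\frac{L(\rho)}{L(r)}\exp\Big(-\int_\rho^r(L(s)-m)\frac{ds}s\Big).$$
The factor after $(\rho/r)^m$ is $1+O(\Lambda r^2+\Lambda(\ell/\rho)^{m/2})$. Since $(\rho/r)^m(\ell/\rho)^{m/2}\le(\ell/r)^{m/2}$, we obtain
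$$N(\rho)/N(r)=(\rho/r)^m+O(\Lambda\tau(r)).$$
Also $(\rho_0/r)^m\le(\rho_0/r)^{m/2}\le4\Lambda\tau(r)$, so monotonicity extends this estimate to $\rho<\rho_0$. Finally, $F_x=N+1$ and $1/N(r)\le N(\rho_0)/N(r)=O(\Lambda\tau(r))$. ∎

## 4 Colluding Perturbations and LID

Suppose the benign measure is Lebesgue measure on an $m$-plane, and $b$ lies at height $\varepsilon$ above it. Then $F_b(\rho)=\omega(\rho^2-\varepsilon^2)_+^{m/2}$. The dimensionality at $\rho>\varepsilon$ is $m\rho^2/(\rho^2-\varepsilon^2)$, which exceeds $m$.

Collusion removes this signal from $b$. The difference $\omega\rho^m-F_b(\rho)$ is nondecreasing, so it can be supplied by mass inserted at suitable distances from $b$. The dimensionality of $b$ is then exactly $m$ at every radius. In a finite data set, a single accomplice very close to $b$ even drives its estimate toward zero. For these reasons the audit is two-sided and examines every point.

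**Table 1: Notation.**

| Symbol | Meaning |
|---|---|
| $M$, $m$, $D$ | The data manifold, its dimension, and the ambient dimension |
| $X$, $n$ | The benign sample and its size |
| $S$ | The poisoned data set |
| $q$, $p$ | Bounds on the numbers of deleted and inserted points |
| $\operatorname{disp}(S)$ | The displacement $\max_{x\in S}\operatorname{dist}(x,M)$ |
| $(u,z)$ | Tangential and normal coordinates; $\lvert z\rvert$ is the *height* |

### 4.1 Problem Setup and Notation

Let $\mathcal P(m,K)$ be the class of distributions $P$ satisfying two conditions.

1. The support $M\subset\mathbb R^D$ is compact. Each $a\in M$ is the origin of orthonormal coordinates $(u,z)\in\mathbb R^m\times\mathbb R^{D-m}$ in which $M$ agrees, inside $B(a,1)$, with the graph of a $C^2$ map $g$ on $\{|u|\le1\}$. This map satisfies $g(0)=0$, $\nabla g(0)=0$ and $\|\nabla^2g\|\le1$.
2. $P$ has a density $f\ge1/K$ with respect to volume on $M$. It is the restriction of a function on $\mathbb R^D$ whose value, gradient and Hessian are bounded by $K$.

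Derivatives are measured in operator norm. Condition 1 is the usual bounded-reach assumption in convenient units. It has two immediate consequences. If $x-a$ is normal to $M$ at $a$ and has length $t$, then
$$\big||x-y|^2-|a-y|^2-t^2\big|\le t|a-y|^2\qquad\text{for }y\in M\cap B(a,1).\tag{1}$$
If $(u,z)$ is within $t$ of $M$ and within $R$ of $a$, where $R+t\le1$, then
$$|z|\le t+(R+t)^2/2.\tag{2}$$

The sample $X$ consists of $n$ independent draws from $P$. The attacker knows $P$, $X$ and the defense, and produces $S$ by deleting and inserting points. Moving a point counts as one deletion and one insertion. The defender sees $S$ and knows $m$, $K$ and $n$.

No constant in this paper depends on $D$. We assume that $n$ is large in terms of $m$, $K$ and $\Lambda$.

**Lemma 2.** *There are $C$ and $\Lambda_0$, depending only on $m$ and $K$, such that the following event $\mathcal E$ has probability at least $1-1/n$. For all $a\in M$ and $\rho\le1/2$,*
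$$\big|\#(X\cap B(a,\rho))-n\omega f(a)\rho^m\big|\le C\big(n\rho^{m+2}+\sqrt{n\rho^m\ln n}+\ln n\big),\tag{3}$$
*and $G(\ell)\le C\ln n$ at every point of $X$. On $\mathcal E$, the sample passes the audit for every $\Lambda\ge\Lambda_0$.*

*Proof.* The set $M\cap B(a,\rho)$ is a graph over a domain lying between the balls of radii $\rho(1+\rho^2/4)^{-1/2}$ and $\rho$. The volume element is $1+O(|u|^2)$, and $f(u,g(u))$ is $f(a)$ plus a linear function of $u$ plus $O(|u|^2)$. Hence
$$P(B(a,\rho))=\omega f(a)\rho^m(1+O(\rho^2)).$$
In particular, $M$ has a $1/n$-net of size $O(n^m)$. Apply Bernstein's inequality and a union bound to the balls centered on this net whose radii are multiples of $1/n$. Sandwiching an arbitrary ball between two of these gives (3).

For fixed $x\in M$ and $Y\sim P$, the same volume estimate gives
$$\mathbb E\exp\Big(\tfrac m2\ln_+\frac{\ell}{|x-Y|}\Big)\le1+C\ell^m.$$
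Conditionally on a sample point, its value of $G(\ell)$ therefore satisfies $\mathbb E e^{mG(\ell)/2}\le n^C$. Markov's inequality and a union bound give the second assertion.

On $\mathcal E$, each point of $X$ satisfies, for some $\lambda\asymp n$,
$$N(\rho)=\lambda\rho^m(1+O(\tau(\rho)))\quad(\ell\le\rho\le1/4),\qquad G(\ell)=O(\ln n).\tag{4}$$
Integrating from $\ell$ to $\rho$ gives $mG(\rho)=\lambda\rho^m(1+O(\tau(\rho)))$. Since $\tau\le1/(2\Lambda)$ on $[\rho_0,\rho_1]$, condition (4) implies the audit inequality when $\Lambda$ is large. ∎

By (3), a ball centered on $M$ contains $\Theta(n\rho^m)$ benign points whenever its radius $\rho$ lies between a large multiple of $\ell$ and a small constant.

## 5 Theoretical Bounds on LID under Collusion

We first work at unit scale. Let $\nu$ have mass at most $A$ and be supported in the slab $\{|z|\le\delta\}$, where $\delta\le1$. Let $\bar\nu$ and $e$ be the images of $\nu$ and $|z|^2\nu$ under $(u,z)\mapsto u$. Thus $\bar\nu$ records the density of the data, and $e$ records its displacement.

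A *kernel* is a function $\psi(u)=\Psi(|u|^2)$ on $\mathbb R^m$ with $\int\psi=0$, where $\Psi$ is smooth and vanishes on $[1,\infty)$. Every smooth radial function is a smooth function of $|u|^2$ (Whitney, 1943). Put
$$\dot\psi(u)=\Psi'(|u|^2),\qquad T_\psi(x)=\int\Psi(|x-y|^2)\,d\nu(y).$$
For any smooth $\Psi$ vanishing on $[1,\infty)$, integration by parts in the radius gives
$$\int\Psi(|x-y|^2)\,d\nu(y)=\frac{F_x(1)}\omega\int_{\mathbb R^m}\Psi(|u|^2)\,du+O(V(x,1)).\tag{5}$$
In particular, $T_\psi(x)=O(V(x,1))$ for every kernel. For $|z|\le\delta$, Taylor's theorem gives
$$T_\psi(u,z)=\psi*\bar\nu(u)+\int\dot\psi(u-v)|z-w|^2\,d\nu(v,w)+O(\delta^4),\tag{6}$$
$$T_\psi(u,0)=\psi*\bar\nu(u)+\dot\psi*e(u)+O(\delta^4),\qquad T_\psi(u,z)-T_\psi(u,0)=O(\delta|z|).\tag{7}$$
The implied constants depend only on $m$, $A$ and $\Psi$.

At one scale, the attacker can try to choose the density term $\psi*\bar\nu$ to cancel the displacement term. The next lemma shows that this cannot succeed at several scales at once.

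**Lemma 3.** *Given $m$ and $A$, there are $\gamma>0$ and a set $\mathcal K$ of three kernels with the following property. Let $\nu$ be as above with $0<\delta\le\gamma$, and let $b=(0,z_0)$ with $|z_0|\le\delta$. Suppose that*
$$F_b(1)\ge1/A,\qquad V(b,1)\le\gamma\delta^2,\qquad\int_{|u|\le1}|T_\psi(u,0)|\,du\le\gamma\delta^2\quad(\psi\in\mathcal K).$$
*Then $|z_0|\le\delta/2$. Moreover, each member of $\mathcal K$ is the convolution of a kernel with a smooth function supported in the unit ball.*

*Proof.* **Step 1: The kernels.** Choose a smooth radial probability density $\kappa$ that is positive exactly on $\{|u|<1/3\}$, and put $\varphi=\kappa*\kappa*\kappa$. Write $\varphi_t=t^{-m}\varphi(\cdot/t)$, define $\kappa_t$ likewise, and let $\psi_t=\Delta\varphi_t$.

We may arrange that $\beta:=\int\dot\psi_1>0$. Indeed, if $\varphi$ were $e^{-|u|^2}$, we would have $\dot\psi_1=4\varphi-\psi_1$, whose integral is positive. Since $\dot\psi(u)=u\cdot\nabla\psi(u)/(2|u|^2)$, this integral is continuous on radial functions in the Schwartz topology. It therefore suffices to cut off a Gaussian smoothly at a large radius and rescale it to obtain $\kappa$.

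Let $\chi=\Delta(\kappa_{1/2}*\kappa_{1/2})$ and $\mathcal K=\{\psi_1,\psi_s,\chi\}$, with $s\in(0,1)$ to be chosen. Each member has a convolution factor $\Delta\kappa_t$, which proves the last assertion. Below, only constants written $C_s$ depend on $s$.

**Step 2: Cancelling the density.** Convolve the first identity in (7) for $\psi_s$ with $\varphi$, and the one for $\psi_1$ with $\varphi_s$. Evaluate both at $0$ and subtract. Since $\varphi*\psi_s=\varphi_s*\psi_1$, the terms in $\bar\nu$ cancel exactly, leaving
$$\big|(\varphi*\dot\psi_s-\varphi_s*\dot\psi_1)*e(0)\big|\le C_s\gamma\delta^2.$$
Now $\dot\psi_s=s^{-m-4}\dot\psi_1(\cdot/s)$. Hence, uniformly on $\mathbb R^m$,
$$s^4(\varphi*\dot\psi_s-\varphi_s*\dot\psi_1)=\beta\varphi+O(s).$$
The measure $e$ is nonnegative with mass at most $A\delta^2$. The function $\varphi$ is nonnegative and bounded away from zero on $B(0,1/2)$. Thus
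$$e(B(0,1/2))\le\theta\delta^2,\qquad\theta=Cs+C_s\gamma.\tag{8}$$

**Step 3: The signal at $b$.** Put $\psi=\psi_{1/2}=\kappa_{1/2}*\chi$. Convolve the first identity in (7) for $\chi$ with $\kappa_{1/2}$. As $\kappa_{1/2}*\dot\chi$ is supported in $B(0,1/2)$, (8) gives
$$|\psi*\bar\nu(0)|\le C(\gamma+\theta)\delta^2.$$
Apply (6) at $b$ and expand $|z_0-w|^2$. The left side is $O(\gamma\delta^2)$ by (5). By (8), the term containing $|w|^2$ is $O(\theta\delta^2)$. By Cauchy–Schwarz and (8), the cross term is $O(\sqrt\theta\,\delta^2)$. The coefficient of $|z_0|^2$ is
$$\dot\psi*\bar\nu(0)=\int\Psi'(|b-y|^2)\,d\nu(y)+O(\delta^2)=16\beta F_b(1)/\omega+O(\delta^2),$$
where we applied (5) to $\Psi'$. For small $\gamma$ this coefficient is bounded away from zero, so
$$|z_0|^2\le C(\gamma+\theta+\sqrt\theta)\delta^2.$$
Choose $s$ small, and then $\gamma$ small. ∎

The lemma requires control on a whole disk, whereas LID is observed only at data points. We bridge this gap with a standard sampling inequality (see Wendland, 2005). A set $E$ is *$s$-dense* in $Q$ if every point of $Q$ is within $s$ of a point of $E$.

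**Lemma 4.** *For each integer $k\ge1$ there is $L=L(k,m)$ such that, if $E\subset\mathbb R^m$ is $s$-dense in $Q=B(u,Ls)$, then every $H\in C^k(Q)$ satisfies*
$$|H(u)|\le2\sup_{E\cap Q}|H|+C_{k,m}s^k\|H\|_{C^k(Q)}.$$

*Proof.* By equivalence of norms and scaling, a polynomial $\pi$ of degree less than $k$ satisfies $\sup_Q|\nabla\pi|\le C\sup_Q|\pi|/(Ls)$. Every point of $Q$ is within $2s$ of $E\cap Q$. For large $L$, it follows that $\sup_Q|\pi|\le2\sup_{E\cap Q}|\pi|$. Apply this to the Taylor polynomial of $H$ at $u$. ∎

The following theorem is deterministic. It assumes nothing about the number of poisoned points or the share of the mass that is benign.

**Theorem 1 (Collusion cannot erase the signal).** *There is $\zeta=\zeta(m)>0$ with the following property. Let $M$ satisfy Condition 1, and let $\nu$ be a finite measure with compact support $S$. Let $b\in S$ attain $\varepsilon=\operatorname{disp}(S)>0$, and let*
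$$\varepsilon/\zeta\le r\le\sqrt{\zeta\varepsilon}.$$
*Suppose that the points of $S$ within $\zeta\varepsilon$ of $M$ are $\zeta r$-dense in $M$. Then some $x\in S\cap B(b,r)$ has*
$$\operatorname{def}(x,r)>\zeta\,\varepsilon^2/r^2.$$

*Proof.* Suppose not. We derive a contradiction when $\zeta$ is small in terms of $m$. Note that $r\le\zeta^2$.

**Step 1: Normalization.** Use the coordinates at a point $a\in M$ nearest to $b$. By (2), points of $S\cap B(b,r)$ have height at most $\varepsilon+2r^2\le3\varepsilon/2$. Dilate so that $r$ becomes $10$, and scale $\nu$ so that $F_b(10)=10^m$. The heights are now at most $\delta=15\varepsilon/r\le15\zeta$, and $b=(0,z_0)$ with $|z_0|=2\delta/3$.

For $x\in S\cap B(b,5)$, put $\lambda_x=F_x(10)/10^m$. The inclusions $B(b,5)\subset B(x,10)$ and $B(x,5)\subset B(b,10)$, together with the small defects, give $\lambda_x\asymp1$. Therefore
$$F_x(\rho)=\lambda_x\rho^m+O(\zeta\delta^2)\qquad(0\le\rho\le5).\tag{9}$$
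Restrict $\nu$ to $B(b,10)$, which preserves (9). Let $S'$ be the part of its support with $|u|\le4$, and let $E$ be the projection of $S'$ to $\mathbb R^m$. For $x=(u,z)\in S'$ we have $F_x(\rho)\le\bar\nu(B(u,\rho))\le F_x(\rho+2\delta)$. Hence
$$\bar\nu(B(u,\rho))=\lambda_x\rho^m+O(\delta)\qquad(0\le\rho\le4).\tag{10}$$
Comparing nested balls in (10) shows that $|\lambda_x-\lambda_{x'}|\le C(|u-u'|+\delta)$ for points of $S'$ with $|u-u'|\le1$.

**Step 2: The projected data has no holes.** We claim that $E$ is $s$-dense in $B(0,3)$, where $s=\delta^{1/(2m)}$.

Otherwise, take a sequence of counterexamples with $\zeta\to0$. Since $0\in E$, each has a point $u_1\in B(0,3)$ at distance exactly $s$ from $E$. Let $u_2\in E$ be nearest to $u_1$, and let $x_2\in S'$ lie above $u_2$. Translate $u_2$ to the origin, dilate by $1/s$, and divide $\bar\nu$ by $\lambda_{x_2}s^m$.

Since $\delta/s^m\to0$, the resulting measures give mass $\rho^m+o(1)$ to balls of radius $\rho$ centered on their supports. This holds uniformly for bounded centers and radii. A subsequential weak limit $\mu$ therefore satisfies $\mu(B(v,\rho))=\rho^m$ for $v=0$ and for every $v\in\operatorname{supp}\mu$. It also vanishes on an open unit ball contained in $B(0,2)$.

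The derivative of $\mu$ with respect to Lebesgue measure is $1/\omega$ throughout its support. By the differentiation theorem (Mattila, 1995, Theorem 2.12), $\mu$ is at most $1/\omega$ times Lebesgue measure. Thus $\mu(B(0,2))\le2^m-1$, a contradiction. This argument takes place in $\mathbb R^m$, so the required smallness of $\zeta$ does not depend on $D$.

**Step 3: A Lipschitz bound.** For any fixed kernel $\chi$, equations (5), (6) and (9) give $|\chi*\bar\nu|\le C\delta^2$ on $E$. Apply Lemma 4 with $k=4m$, so that $s^k=\delta^2$. The same bound, with a larger constant, follows on $B(0,5/2)$.

Take $\mathcal K$ from Lemma 3 with $A=10^m$, and let $\psi\in\mathcal K$. Write $\psi$ as a kernel convolved with a smooth function, and differentiate the latter. This gives $|\nabla(\psi*\bar\nu)|\le C\delta^2$ on $B(0,3/2)$. Since $e$ has mass at most $A\delta^2$, the function
$$H_\psi=\psi*\bar\nu+\dot\psi*e$$
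is $C\delta^2$-Lipschitz on $B(0,3/2)$.

**Step 4: The points near $M$.** Let $|u|\le1$. Apply the density hypothesis to the point of $M$ above $u$, and use (2). We obtain $x'=(u',z')\in S'$ with $|u-u'|\le10\zeta$ and $|z'|\le2\zeta\delta$.

By (5), (7) and (9), $H_\psi(u')=O(\zeta\delta^2)$. Step 3 gives $H_\psi(u)=O(\zeta\delta^2)$, and so $T_\psi(u,0)=O(\zeta\delta^2)$. By (9), we also have $F_b(1)\ge1/2$ and $V(b,1)=O(\zeta\delta^2)$. For small $\zeta$, Lemma 3 yields $|z_0|\le\delta/2$. This contradicts $|z_0|=2\delta/3$. ∎

The order $\varepsilon^2/r^2$ is that of the lone perturbed point in Section 4. At these radii, accomplices can reduce the largest anomaly only by a constant factor.

**Theorem 2 (Certified detection).** *Let $P\in\mathcal P(m,K)$ and $\Lambda\ge\Lambda_0$. There are $\varepsilon_0,C>0$, depending only on $m$, $K$ and $\Lambda$, such that the following holds on $\mathcal E$. The sample $X$ passes the audit. Every finite set $S$ that passes the audit and has $\#(X\setminus S)\le q$ and $\operatorname{disp}(S)\le\varepsilon_0$ satisfies*
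$$\operatorname{disp}(S)\le C\Big[\Big(\frac qn\Big)^{2/m}+\Big(\frac{\ln n}n\Big)^{2/(m+4)}\Big].$$

*Proof.* The first assertion is Lemma 2. For the second, we may assume that $q/n$ is below a small constant, since otherwise the bound is trivial. By (3), every ball centered on $M$ of radius $h=C((q/n)^{1/m}+\ell)$ contains more than $q$ benign points. Hence $S\cap M$ is $h$-dense in $M$.

Choose $t\in(0,\zeta]$ with $2C_m\Lambda t<1$, and put $\varepsilon_0=\min(\zeta^2t,\rho_1^2)$. Let $\varepsilon=\operatorname{disp}(S)>0$ and $r=\sqrt{t\varepsilon}$. Then $\varepsilon/\zeta\le r\le\sqrt{\zeta\varepsilon}$ and $r\le\rho_1$.

Suppose $r\ge\max(h/\zeta,r_*)$. Theorem 1 gives a point with $\operatorname{def}(x,r)>\zeta\varepsilon/t\ge\varepsilon$. Since $r_*\ge\rho_0$ for large $n$, Lemma 1 gives $\operatorname{def}(x,r)\le2C_m\Lambda r^2<\varepsilon$. This is a contradiction. Therefore $\varepsilon=r^2/t<\max(h/\zeta,r_*)^2/t$. ∎

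For $q=0$ and $m>4$, the certified radius is much smaller than the spacing $n^{-1/m}$ between benign points. This remains true when the poison outnumbers the benign data.

Some bound $\varepsilon_0$ is necessary, because the attacker could insert a distant copy of $X$. If at most $p\le cn$ points are inserted, with $c$ small, the defender can enforce this bound by requiring more than $p$ data points within $\varepsilon_0$ of each point. One of them must then be benign.

### 5.1 Removing the Poisoned Points

The audit does not say which points to remove, since the anomaly may appear at a benign point. Our filter instead asks whether some reweighting of the data gives a point a small defect and gives its neighbors a small defect on average.

The filter takes a bound $p$ on the number of insertions, and uses constants $\Gamma$, $t$ and $\varepsilon_0$.

1. Let $S_0$ consist of the points of $S$ that have more than $p$ points of $S$ within distance $\varepsilon_0$.
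2. For $j=0,1,\dots$, put $\varepsilon_j=(3/4)^j\varepsilon_0$ and $r=\sqrt{t\varepsilon_j}$. If $r<r_*$ or $t^2nr^m<p$, output $S_j$.
3. Otherwise, keep $b\in S_j$ in $S_{j+1}$ if some measure on $S_j$, with point masses in $[0,1]$, satisfies
$$F_b(r)\ge\frac{\omega nr^m}{2K},\qquad V(b,r)\le\Gamma nr^{m+2},\qquad\frac1{nr^m}\sum_{x\in S_j\cap B(b,3r)}V(x,r)\le\Gamma nr^{m+2}.\tag{11}$$

Each $V(x,r)$ is a maximum of $O(\#S)$ linear functions of the point masses. Thus (11) is a linear feasibility problem of polynomial size, and there are $O(\ln n)$ rounds.

**Theorem 3 (Certified filtering).** *There are constants $\Gamma,t,\varepsilon_0,c,C>0$, depending only on $m$ and $K$, such that the following holds on $\mathcal E$. Let $S$ be obtained from $X$ by inserting at most $p\le cn$ points anywhere in $\mathbb R^D$. The output of the filter contains $X$ and has displacement at most*
$$C\Big[\Big(\frac pn\Big)^{2/m}+\Big(\frac{\ln n}n\Big)^{2/(m+4)}\Big].$$

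*Proof.* We choose $\Gamma$ large, and then $t$, $\varepsilon_0$ and $c$ small, in that order. We prove by induction that $X\subset S_j$ and $\operatorname{disp}(S_j)\le\varepsilon_j$. The stopping rule then gives the bound.

For $j=0$, every survivor has a benign point within $\varepsilon_0$, and (3) shows that all benign points survive. Now consider a round with $\varepsilon=\varepsilon_j$, $r^2=t\varepsilon$, $r\ge r_*$ and $p\le t^2nr^m$. We have $\varepsilon\le r$ when $\varepsilon_0\le t$. The constants $C$ below do not depend on $\Gamma$ or $t$.

**Step 1: Benign points are kept.** Let $b\in X$, and use the counting measure of $X$. By (3),
$$F_a(\rho)=n\omega f(a)\rho^m+O(nr^{m+2})\qquad(a\in M,\ \rho\le3r).$$
This gives the first condition in (11), and $V(x,r)\le Cnr^{m+2}$ for every $x\in X$.

Let $x\in S_j$ be an inserted point, with nearest point $a\in M$. By (1), the squared distances from $x$ and from $a$ to any point of $M\cap B(a,2r)$ differ by at most $2\varepsilon^2$. Thus $F_x(\rho)$ lies between the values of $F_a$ at $\sqrt{\rho^2\pm2\varepsilon^2}$, where the lower value is read as zero if the radicand is negative. Since $m\ge2$,
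$$V(x,r)\le Cnr^m(r^2+\varepsilon^2/r^2)\le Ct^{-2}nr^{m+2}.$$
The sum in (11) has $O(nr^m)$ benign terms and at most $t^2nr^m$ inserted terms. Hence (11) holds for large $\Gamma$.

**Step 2: Kept points are closer to $M$.** Suppose $b$ is kept, by a measure $\nu$. Use the coordinates at a point of $M$ nearest to $b$. Restrict $\nu$ to $B(b,5r)$, dilate by $1/r$, and divide the mass by $nr^m$. The quantities in (11) are unaffected by the restriction.

By (3), the new measure has mass at most $A$ and $F_b(1)\ge1/A$, for some $A=A(m,K)$. By (2), its support and the points of $S_j\cap B(b,5)$ have height at most
$$\delta=\frac{3\varepsilon}{2r}=\frac32\sqrt{\varepsilon/t}.$$
Note that $r\le t\delta$, so $V(b,1)\le\Gamma r^2\le\Gamma t^2\delta^2$.

Put $s=C_1\ell/r$ with $C_1$ a large constant. Since $r\ge r_*$, we have $s\le C_1r^{4/m}$. Above each point of the grid $s\mathbb Z^m\cap B(0,2)$, take the ball of radius $s/3$ centered on $M$. These balls are disjoint and lie in $B(b,3)$. By (3), each contains at least $n(sr)^m/C$ benign points. In the $i$-th ball choose the benign point $x_i=(u_i,z_i)$ with the smallest $V(x_i,1)$. The last condition in (11) gives
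$$s^m\sum_iV(x_i,1)\le C\Gamma r^2.$$

Since $x_i\in M$, we have $|z_i|\le Cr\le Ct\delta$. For $\psi\in\mathcal K$, equations (5) and (7) therefore give
$$|T_\psi(u_i,0)|\le CV(x_i,1)+Ct\delta^2.$$
The $u_i$ are $Cs$-dense in $B(0,3/2)$. Apply Lemma 4 with $k=m$, bound the supremum by a sum, and integrate over $|u|\le1$:
$$\int_{|u|\le1}|T_\psi(u,0)|\,du\le Cs^m\sum_i|T_\psi(u_i,0)|+Cs^m\le C(\Gamma r^2+t\delta^2+r^4)\le C\Gamma t\delta^2.$$
Choose $t$ so that $C\Gamma t\le\gamma$, and $\varepsilon_0$ so that $\delta\le\gamma$. Lemma 3 shows that $b$ has height at most $\delta/2$. In the original units, $\operatorname{dist}(b,M)\le3\varepsilon/4$. ∎

### 5.2 Matching Attacks

**Theorem 4.** *Let $D>m$, and let $K$ be large in terms of $m$. There are $c,q_0>0$, depending only on $m$, such that (a) and (b) hold for $q_0\le q\le cn$.*

*(a) Consider any test that accepts an unpoisoned sample from each $P\in\mathcal P(m,K)$ with probability at least $0.9$. For some $P$, an attacker replacing at most $q$ points obtains, with probability at least $0.7$, an accepted set of displacement at least $c(q/n)^{2/m}$.*

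*(b) Consider any filter that keeps all benign points with probability at least $0.9$, for each $P$ and each attack inserting at most $q$ points. For some $P$ and some such attack, its output has displacement at least $c(q/n)^{2/m}$ with probability at least $0.7$.*

*(c) Let $m\ge4$, and let $\Lambda$ be large in terms of $m$ and $K$. For every $P$, on $\mathcal E$, one point can be inserted at distance $(\ln n/n)^{2/(m+4)}$ from $M$ without failing the audit.*

*Proof.* Let $M_0$ be the sphere of radius $10$ about the origin of $\mathbb R^{m+1}$, and fix $x_0\in M_0$. Let $\xi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1/2]$ and equal to $0$ on $[1,\infty)$. For $0<h\le1$, put
$$M_1=\big\{\big(1+c_0h^2\xi(|x-x_0|/h)\big)x:\ x\in M_0\big\}.$$
The deformation has $C^2$ norm $O(c_0)$. For a small constant $c_0$, the uniform distributions $P_0$ and $P_1$ on these manifolds both belong to $\mathcal P(m,K)$. Their total variation distance is at most $Ch^m$. Also, $P_1$ gives mass at least $ch^m$ to points at distance at least $ch^2$ from $M_0$.

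Choose $h$ so that $Cnh^m=q/10$, and couple samples $X\sim P_0^n$ and $X'\sim P_1^n$ maximally in each coordinate. By Markov's inequality, they differ in at most $q$ places with probability at least $0.9$. If $q_0$ is large, $X'$ contains a point at distance at least $ch^2$ from $M_0$ with probability at least $0.9$. In the attacks below, the attacker draws the other sample from this coupling, and does nothing if there are more than $q$ differences.

(a) Under $P_0$, replace $X$ by $X'$. The test accepts $X'$ with probability at least $0.9$, because it is an unpoisoned sample from $P_1$. A union bound gives the claim.

(b) Under $P_0$, present $X\cup X'$. This set is also the result of an admissible attack on $X'$ under $P_1$. Hence, with probability at least $0.8$, there are at most $q$ differences and the filter keeps all of $X'$. A union bound again gives the claim.

(c) Put $\varepsilon=r_*^2$, which is at most $\ell$ because $m\ge4$. Insert $b=a+z$, where $a\in X$ and $z$ is normal to $M$ at $a$ with length $\varepsilon$. By (1), $a$ is the point of $M$ nearest to $b$. At each benign point, $N$ increases by at most $1$ and $G(\ell)$ by at most $\ln(\ell/\varepsilon)\le\ln n$. Thus (4) still holds there.

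By (1) and (3), the counts at $b$ satisfy, for $\ell\le\rho\le1/4$,
$$N(\rho)=n\omega f(a)\rho^m\big(1+O(\tau(\rho)+\varepsilon+\varepsilon^2/\rho^2)\big).$$
Now $\tau(\rho)=\varepsilon[(\rho/r_*)^2+(r_*/\rho)^{m/2}]$. For $m\ge4$, this is at least $\varepsilon$ and at least $\varepsilon^2/\rho^2$. Finally, $|b-y|\ge\max(\varepsilon,|a-y|/2)$ for all $y\in X$. Comparison with the distances from $a$ gives $G(\ell)=O(\ln n)$ at $b$. Hence (4) holds at every point, and the set passes the audit. ∎

## 6 Discussion

For $m\ge4$, Theorems 2 and 4 determine, up to constants, the largest displacement that can evade the audit. When the budget is at least $n^{4/(m+4)}(\ln n)^{m/(m+4)}$, the first term dominates. In that range no test improves on the audit, and no filter that keeps all benign points improves on ours.

For smaller budgets we do not claim optimality among all procedures. Methods that estimate tangent spaces locate a manifold to accuracy $(\ln n/n)^{2/m}$ from clean samples (Aamari and Levrard, 2018).

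The results suggest two changes to LID defenses. Unusually low estimates should be treated as suspicious, since accomplices can produce them. Also, a point with an abnormal estimate should not be removed on that ground alone, since it may be a benign neighbor of the poison.

The guarantees concern displacement from the manifold, so they do not cover label flips or insertions on the manifold. We assume a manifold without boundary and of known dimension, and the filter is analyzed only for insertions. The constants depend on $m$, and those of Theorem 1 come partly from a compactness argument. We have not evaluated the procedures experimentally.

## 7 Conclusions

We asked whether LID remains informative when the attacker helps to determine the neighborhoods from which it is computed. The LID of one point can be forged, but the LID values of a whole data set cannot all be forged at once. If they are all normal, then every point near the benign manifold is extremely close to it, whatever the number of insertions and the ambient dimension. This yields a certified test and a certified filter, both with optimal dependence on the attacker's budget.
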